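# Regression on Riemannian symmetric spaces with arbitrary errors independent of the covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine when the parameters of a regression with responses in a Riemannian symmetric space can be estimated with no assumption on the distribution of the errors. The covariates are bounded, independent and identically distributed, the parameter set is compact and the link is smooth. The errors are jointly independent of the covariates and are otherwise arbitrary. We show that confidence sets of diameter $O(n^{-1/2})$, uniformly over all errors, exist at an interior parameter value if and only if certain groups of isometries generated by the link are non-amenable. One moment criterion attains this rate whenever it is attainable, and it gives finite sample coverage in all cases. For the geodesic link, with residuals rotated to the centre and a covariate support with non-empty interior, the condition holds for almost all parameters if the space is of non-compact type and there are at least two covariates. It fails in every other case. We also find the exact minimax error exponent for testing one parameter value against another.

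*Keywords:* Amenability; Furstenberg boundary; Generalized method of moments; Geodesic regression; Oblivious noise; Rotated residual

## 1. Introduction

Diffusion tensors, covariance matrices, directions and planar shapes take values in Riemannian symmetric spaces (RSSs). Geodesic regression relates such a response to Euclidean covariates (Fletcher, 2013; Kim *et al.*, 2014). Credible error distributions are hard to specify on these spaces, so Cornea *et al.* (2017) developed a semiparametric theory. They moved each residual to a common base point by an isometry and assumed that this *rotated residual* has conditional mean zero. Under identification, moment and smoothness conditions, they obtained asymptotically normal estimators by the generalized method of moments.

Later work has provided robust losses (Shin and Oh, 2022), rates in general metric spaces (Schötz, 2022) and laws of large numbers for heavy-tailed symmetric errors (Lee and Jung, 2025). In all the results that we know, the accuracy depends on the error distribution. In Euclidean space this cannot be avoided, since the errors may be so dispersed that they hide any effect; see Dantzig (1940) and Bahadur and Savage (1956) for classical obstructions. The weakest Euclidean assumptions appear in work on *oblivious* errors, which may be any vector chosen independently of the design (Tsakonas *et al.*, 2014). If a fraction $\gamma$ of these errors lie in $[-1,1]$, the optimal squared error with $d$ Gaussian covariates is of order $d/(\gamma^2n)$ (d'Orsi *et al.*, 2021). This gives no guarantee when $\gamma=0$.

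We ask whether an assumption on the error distribution is needed on every RSS, and we show that it is not. Throughout, the errors are independent of the covariates, the covariates are bounded and form a random sample, and the link is smooth on a compact parameter set. Our contributions are as follows.

(a) We construct an estimator and a confidence set that use no information about the errors. The confidence set is valid for every sample size.

(b) We give a group-theoretic condition under which both have accuracy $O(n^{-1/2})$, with one constant for all errors. We prove that the condition is necessary and that the rate is optimal.

(c) We settle the condition for the geodesic link, with residuals rotated to the centre and a covariate support with non-empty interior. It holds for almost all parameters when the space is of non-compact type and $d\geq2$, and it fails otherwise. The positive case includes hyperbolic spaces and positive definite matrices of determinant 1. Even the intercept is recovered, although the errors are not centred.

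(d) We identify the minimax error exponent for testing two parameter values in terms of the norms of an averaging operator.

(e) In the setting of (c), on spaces of non-compact type, an effect can be detected uniformly over all errors if and only if its coefficients do not all commute.

Several ingredients come from elsewhere. Estimation by making residuals independent of covariates goes back to Manski (1983). We measure dependence by the kernel criterion of Gretton *et al.* (2005), which Mooij *et al.* (2009) used for regression. Representing points by measures on a boundary is classical (Furstenberg, 1963) and underlies McCullagh's (1996) treatment of the Cauchy family. Amenability is known in statistics mainly through the Hunt–Stein theorem (Bondar and Milnes, 1981), where its failure is an obstacle. Here its failure is the source of information.

Section 2 collects the geometry. Section 3 gives the model and Section 4 states the results. Section 5 discusses their scope. All theorems are proved in Appendix A.

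## 2. Differential geometry preliminaries

Let $\mathcal M$ be an RSS of positive dimension. Let $G$ be the identity component of its isometry group, and let $K$ be the stabilizer of a point $p$. The Lie algebra splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p\cong T_p\mathcal M$. For $V\in\mathfrak p$, the curve $e^{tV}\cdot p$ is a geodesic and $e^{tV}$ induces parallel transport along it (Helgason, 1978).

There is a decomposition $\mathcal M=\mathcal M_-\times\mathcal M_+$, with $G=G_-\times G_+$, in which either factor may be a point (Wolf (2011), section 8.3). The factor $\mathcal M_+$ has non-negative curvature. The group $G_-$ is semisimple, with trivial centre and no compact factor. We say that $\mathcal M$ is of *non-compact type* if $\mathcal M=\mathcal M_-$.

A locally compact group is *amenable* if each of its continuous actions on a compact space preserves a probability measure. Abelian groups, $G_+$ and closed subgroups of amenable groups are amenable. Every semisimple subalgebra of the Lie algebra of an amenable Lie group is compact.

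The *Furstenberg boundary* is the compact manifold $\mathcal F=G_-/P$, where $P$ is a minimal parabolic subgroup. We let $G_+$ act trivially on it, and we fix an analytic embedding of $\mathcal F$ in a Euclidean space. The stabilizer of $y\in\mathcal M$ is compact and transitive on $\mathcal F$, so it preserves a unique probability measure $\nu_y$. These measures satisfy $\nu_{g\cdot y}=g\nu_y$.

We use three known facts. Write $\pi$ for the left regular representation of $G$ on $L^2(G)$.

(F1) A closed subgroup of $G$ is amenable if and only if it preserves a probability measure on $\mathcal F$ (Moore, 1979; Zimmer (1984), section 3.2).

(F2) For a symmetric probability measure $m$ on $G$, the operator $\int\pi(g)\,dm(g)$ has norm 1 if and only if the closed subgroup generated by the support of $m$ is amenable (Kesten, 1959; Berg and Christensen, 1974).

(F3) If $\Gamma\subset G$ is closed and amenable, there are unit vectors $f_j\in L^2(G)$ with $\|\pi(g)f_j-f_j\|\to0$ uniformly on compact subsets of $\Gamma$ (Bekka *et al.* (2008), appendices F and G).

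## 3. Intrinsic regression model

### 3.1. Formulation

Let $c(x,\theta)\in G$ be an isometry that carries the base point to the regression value $\mu(x,\theta)$. We observe $(x_i,y_i)$, where

$$y_i=c(x_i,\theta)\cdot\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

If $c$ is the translation along the connecting geodesic, the logarithm of $\varepsilon_i$ at the base point is the rotated residual of Cornea *et al.* (2017). We make the following assumptions.

(C1) The $x_i$ are independent with a common law $Q$, whose support $\mathcal X\subset R^d$ is compact.

(C2) The parameter lies in a closed cube $\Theta\subset R^{d_\theta}$. The map $c$ is smooth in $\theta$ on a neighbourhood of $\Theta$. It and all its $\theta$-derivatives are jointly continuous in $(x,\theta)$.

(C3) The vector $(\varepsilon_1,\dots,\varepsilon_n)\in\mathcal M^n$ is independent of $(x_1,\dots,x_n)$.

An *error law* is any distribution on $\mathcal M^n$. The errors may therefore be dependent, differently distributed or deterministic, and they may change with $n$. Assumption (C3) replaces the conditional moment assumption of Cornea *et al.* (2017); neither implies the other.

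If $\theta$ is true, the residual computed at $\theta'$ is $h(x_i)\cdot\varepsilon_i$, where

$$h(x)=h_{\theta,\theta'}(x)=c(x,\theta')^{-1}c(x,\theta).$$

For a direction $\delta\in R^{d_\theta}$, put $Z_\delta(x)=c(x,\theta)^{-1}\partial_\delta c(x,\theta)\in\mathfrak g$. We define two closed subgroups of $G$:

* $\Gamma(\theta,\theta')$ is generated by $h(x')^{-1}h(x)$, for $x,x'\in\mathcal X$;
* $\dot\Gamma(\theta,\delta)$ is generated by $\exp[t\{Z_\delta(x)-Z_\delta(x')\}]$, for $x,x'\in\mathcal X$ and $t\in R$.

**Definition 1.** A point $\theta\in\Theta$ is *rigid* if $\Gamma(\theta,\theta')$ is non-amenable for every $\theta'\in\Theta\setminus\{\theta\}$ and $\dot\Gamma(\theta,\delta)$ is non-amenable for every $\delta\neq0$.

Rigidity depends on the model and on the support of the covariates. It does not involve the errors.

Our main example is the geodesic link. Let $\theta=(U,V_1,\dots,V_d)\in\mathfrak p^{d+1}$, write $Bx=\sum_jx_jV_j$, and set

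$$q=e^U\cdot p,\qquad c(x,\theta)=e^Ue^{Bx}e^{-U}.\tag{2}$$

Then $\mu(x,\theta)=c(x,\theta)\cdot q$ is the image under $\mathrm{Exp}_q$ of the parallel transport of $Bx$ to $q$. In equation (2), the residuals are rotated to the unknown centre $q$.

### 3.2. Two theoretical examples

For the hyperbolic space $H^m$, $m\geq2$, in its ball model, $\mathcal F$ is the unit sphere. The density of $\nu_y$ is the Poisson kernel $\{(1-\|y\|^2)/\|y-\xi\|^2\}^{m-1}$.

Let $\mathcal P_N$, $N\geq2$, be the space of positive definite $N\times N$ matrices of determinant 1, with the affine invariant metric. Here $g\cdot y=gyg^{\mathrm T}$ and $\mathfrak p$ consists of the symmetric matrices of trace 0. The boundary is the manifold of complete flags in $R^N$, and $\nu_y$ is the law of the flag spanned by successive independent centred Gaussian vectors with covariance $y$. A diffusion tensor divided by the cube root of its determinant lies in $\mathcal P_3$.

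## 4. Estimation and test procedures

### 4.1. Boundary moment estimator

For $z$ in a Euclidean space, let $\Phi(z)=e^{-\|z\|^2/2}(z^{\otimes l}/\sqrt{l!})_{l\geq0}$. This is a smooth map into a Hilbert space, and $\langle\Phi(z),\Phi(z')\rangle=e^{-\|z-z'\|^2/2}$. Put

$$a(x)=\Phi(x),\qquad\bar a=n^{-1}\sum_{i=1}^na(x_i),\qquad\psi(y)=\int_{\mathcal F}\Phi\,d\nu_y.$$

We use $a$ as the instrument and $\psi$ in place of the logarithmic map:

$$S_n(\theta')=n^{-1}\sum_{i=1}^n\{a(x_i)-\bar a\}\otimes\psi\{c(x_i,\theta')^{-1}\cdot y_i\}.\tag{3}$$

The estimator $\hat\theta$ is any measurable minimizer of $\|S_n\|$ over $\Theta$. For $0<\alpha<1$, the confidence set is

$$\mathcal C_n=\big\{\theta'\in\Theta:\ \sqrt n\,\|S_n(\theta')\|\leq1+\sqrt{\log(1/\alpha)}\big\}.\tag{4}$$

Neither requires knowledge of $Q$.

**Theorem 1.** Assume (C1)–(C3).

(a) For every $n$, every $\theta\in\Theta$ and every error law, $\Pr(\theta\in\mathcal C_n)\geq1-\alpha$.

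(b) Let $\Theta_0\subset\Theta$ be a compact set of rigid points. There is a constant $C=C(\mathcal M,c,Q,\Theta,\Theta_0)$ with the following property. For every $n$, every $\theta\in\Theta_0$, every error law and every $t>0$, with probability at least $1-e^{-t}$,

$$\|\hat\theta-\theta\|\leq C\sqrt{\frac{1+t}{n}},\qquad\sup_{\theta'\in\mathcal C_n}\|\theta'-\theta\|\leq C\sqrt{\frac{1+t+\log(1/\alpha)}{n}}.$$

On $\Theta_0$, the sample size that is needed for a given accuracy does not depend on the errors. They enter the mean of the moment function only through $n^{-1}\sum_i\nu_{\varepsilon_i}$. However far they spread, this measure stays in the compact set of probability measures on $\mathcal F$.

### 4.2. Necessity and optimality

For a possibly randomized test between $\theta$ and $\theta'$, add its two error probabilities, each maximized over all error laws. Let $R_n(\theta,\theta')$ be the infimum of this sum over all tests. Thus $R_n=1$ means that no test improves on guessing.

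**Theorem 2.** Assume (C1)–(C3), and let $\theta$ be an interior point of $\Theta$.

(a) For every $\delta\neq0$, $\liminf_nR_n(\theta,\theta+\delta/\sqrt n)>0$.

(b) If $\theta$ is not rigid, there are $\theta_n\in\Theta$ with $\sqrt n\,\|\theta_n-\theta\|\to\infty$ and $R_n(\theta,\theta_n)\to1$.

Both statements remain true if the errors must be independent and identically distributed with a density.

Part (a) shows that the rate in theorem 1 cannot be improved. For part (b), take any confidence set that has level $1-\alpha>\frac12$ for all parameters and error laws. For suitable error laws under $\theta$, it contains both $\theta$ and $\theta_n$ with probability at least $1-2\alpha-o(1)$. Hence *a valid confidence set with diameter $O_p(n^{-1/2})$ at $\theta$, uniformly over the errors, exists if and only if $\theta$ is rigid.* When one exists, set (4) is an example.

### 4.3. The geodesic link

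**Theorem 3.** Assume (C1)–(C3) with link (2), and suppose that $\mathcal X$ has non-empty interior. Let $\theta=(U,B)$ be an interior point of $\Theta$.

(a) If $\mathcal M$ is of non-compact type and $d\geq2$, there is a non-zero polynomial on $\mathfrak p^d$, depending only on $\mathcal M$ and $d$, such that $\theta$ is rigid whenever this polynomial does not vanish at $B$.

(b) For $H^m$, $\theta$ is rigid if and only if $B$ has rank at least 2. For $\mathcal P_N$, $\theta$ is rigid if $\det(\lambda I-Bx)$ is irreducible as a real polynomial in $(\lambda,x)$.

(c) If $\mathcal M$ is not of non-compact type, or if $d=1$, then $\theta$ is not rigid. Moreover, there is $\theta'\neq\theta$ with $R_n(\theta,\theta')=1$ for every $n$.

In case (a), theorem 1 recovers the centre and all the slopes at the parametric rate from arbitrary errors. Part (c) shows that estimating all the parameters requires an assumption on the errors for Euclidean spaces, spheres and planar shape spaces. With one covariate, the errors can hide the slope by spreading along the regression geodesic.

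### 4.4. Hypothesis testing

Fix $\theta$ and $\theta'$, and define an operator on functions on $\mathcal M$ by

$$Tf(y)=\int f\{h(x)^{-1}\cdot y\}\,dQ(x).$$

Let $\rho_r\leq1$ be its norm on $L^r(\mathcal M)$, with respect to Riemannian volume. Put $\rho=\inf_{1<r<\infty}\rho_r$.

**Theorem 4.** Assume (C1)–(C3), and write $R_n=R_n(\theta,\theta')$.

(a) For every $n$, $\ 1-(1-\rho_2^{2n})^{1/2}\leq R_n\leq\rho^n$. Moreover, $R_n^{1/n}\to\rho$.

(b) If $\Gamma(\theta,\theta')$ is amenable, then $R_n=1$ for every $n$. Otherwise $\rho<1$.

The same statements hold if the errors must be independent and identically distributed with a density.

Thus $-\log\rho$ is the Chernoff information that no error law can remove. Allowing dependent or deterministic errors does not reduce it.

As an illustration, take $H^3$ with curvature $-1$. Let $x$ be uniform on the unit sphere of $R^3$, and test $B=0$ against a linear isometry $B$, with $U=0$. Let $\Xi(y)=r/\sinh r$, where $r=\mathrm{dist}(p,y)$. The product formula for spherical functions (Helgason (1984), chapter IV) gives $E\{\Xi(e^{\pm Bx}\cdot y)\}=\Xi(y)/\sinh1$ for every $y$. Reject $B=0$ when

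$$\prod_{i=1}^n\Xi(e^{-Bx_i}\cdot y_i)>\prod_{i=1}^n\Xi(y_i).$$

By Markov's inequality, applied conditionally on the errors, each error probability is at most $(\sinh1)^{-n}$. With 19 observations both are below 0.05, whatever the errors are.

A test of no effect that does not require a specified alternative rejects when

$$\Big\|n^{-1/2}\sum_{i=1}^n\{a(x_i)-\bar a\}\otimes\psi(y_i)\Big\|>1+\sqrt{\log(1/\alpha)}.\tag{5}$$

**Theorem 5.** Assume (C1)–(C3) with link (2). Suppose that $\mathcal M$ is of non-compact type and that $\mathcal X$ has non-empty interior. Test (5) has level $\alpha$ for every $n$ and every error law. Fix $(U,B)$.

(a) If $[V_j,V_l]\neq0$ for some $j$ and $l$, the power against $(U,s_nB)$ tends to 1 uniformly over error laws, provided that $0<s_n\leq1$ and $\sqrt n\,s_n\to\infty$.

(b) If all the $V_j$ commute, then $R_n\{(U,B),(U,0)\}=1$ for every $n$.

## 5. Discussion

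We have characterized the smooth regression models on an RSS that permit root-$n$ inference uniformly over all errors that are independent of the covariates. The characterization rests on the isometries that move the residuals. When the groups that they generate are non-amenable, no error distribution is nearly invariant under them, so some information survives any amount of noise.

The results have limits. Independence is natural for randomized covariates, but it excludes general heteroscedasticity. The constant in theorem 1, part (b), comes from a compactness argument and is not explicit, although the coverage statement and the bounds in theorem 4 are explicit. Theorems 1, 2 and 4 allow discrete covariates, several centres and any base point, subject to (C2). We have verified rigidity only for link (2) with a covariate support that has interior points. Finally, we do not give a fast algorithm for minimizing $\|S_n\|$ in high dimensions.

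## Appendix A: Proofs

### A.1. Proof of theorem 1

By (C3), we may condition on the errors and treat them as fixed.

For part (a), put $\psi_i=\psi(\varepsilon_i)$ and let $\bar\psi$ be their average. At the true parameter,

$$S_n(\theta)=n^{-1}\sum_i\{a(x_i)-Ea\}\otimes(\psi_i-\bar\psi).$$

The terms are independent and centred. Since $E\|a-Ea\|^2\leq1$ and $\sum_i\|\psi_i-\bar\psi\|^2\leq n$, we have $E\|S_n(\theta)\|\leq n^{-1/2}$. Changing $x_i$ changes the norm by at most $\sqrt2\,\|\psi_i-\bar\psi\|/n$. The bounded differences inequality gives $\Pr\{\|S_n(\theta)\|>n^{-1/2}+u\}\leq e^{-nu^2}$, which proves part (a).

For a probability measure $\nu$ on $\mathcal F$, define

$$S(\theta';\theta,\nu)=E\Big[\{a(x)-Ea\}\otimes\int\Phi\{h_{\theta,\theta'}(x)\xi\}\,d\nu(\xi)\Big].$$

Then $S(\theta;\theta,\nu)=0$. Both $S$ and its derivative in $\theta'$ are jointly continuous in $(\theta',\theta,\nu)$, where $\nu$ has the weak topology.

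**Lemma 1.** Let $\bar\nu=n^{-1}\sum_i\nu_{\varepsilon_i}$ and $\Delta_n=\sup_{\theta'\in\Theta}\|S_n(\theta')-S(\theta';\theta,\bar\nu)\|$. There is $C_1$, independent of $n$, $\theta$ and the errors, such that $\Pr[\Delta_n>C_1\{(1+t)/n\}^{1/2}]\leq e^{-t}$.

*Proof.* Put

$$\zeta_i(\theta')=\{a(x_i)-Ea\}\otimes\int\Phi\{h_{\theta,\theta'}(x_i)\xi\}\,d\nu_{\varepsilon_i}(\xi).$$

These functions are independent, and their average $\bar\zeta$ has mean $S(\cdot;\theta,\bar\nu)$. By equivariance of $\nu_y$, the integral is the $\psi$-term in equation (3). Hence $\|S_n-\bar\zeta\|\leq\|\bar a-Ea\|$, and

$$\Delta_n\leq\sup_\Theta\|\bar\zeta-E\bar\zeta\|+\|\bar a-Ea\|.\tag{6}$$

The derivatives of $\zeta_i$ up to order $d_\theta$ are uniformly bounded, because $\mathcal X\times\Theta^2\times\mathcal F$ is compact. The Sobolev inequality on a cube states that

$$\sup_\Theta\|f\|^2\leq C\sum_{|l|\leq d_\theta}\int_\Theta\|\partial^lf\|^2.$$

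It extends to Hilbert-valued $f$ on taking inner products with unit vectors. Apply it to $\bar\zeta-E\bar\zeta$ and use independence. This shows that the right-hand side of inequality (6) has mean $O(n^{-1/2})$. Changing one $x_i$ changes it by at most $6/n$, so the bounded differences inequality completes the proof. ∎

**Lemma 2.** If $\Theta_0$ is a compact set of rigid points, there is $\kappa>0$ such that $\|S(\theta';\theta,\nu)\|\geq\kappa\|\theta'-\theta\|$ for all $\theta\in\Theta_0$, all $\theta'\in\Theta$ and all $\nu$.

*Proof.* The linear functionals of $\Phi(z)$ include $e^{-\|z\|^2/2}$ times any polynomial. These functions are dense in $C(\mathcal X)$ and in $C^1(\mathcal F)$. In particular, a continuous function on $\mathcal X$ that is uncorrelated with $a(x)$ is constant.

Suppose that $S(\theta';\theta,\nu)=0$. Then $h(x)\nu$ is the same for all $x\in\mathcal X$, so $\Gamma(\theta,\theta')$ preserves $\nu$. By (F1) and rigidity, $\theta'=\theta$.

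For $Z\in\mathfrak g$, write $Z\varphi(\xi)=\partial_t\varphi(e^{tZ}\xi)|_{t=0}$. The derivative of $S$ at $\theta'=\theta$ in the direction $\delta$ is

$$-E\Big[\{a(x)-Ea\}\otimes\int Z_\delta(x)\Phi\,d\nu\Big].\tag{7}$$

If it vanishes, each $Z=Z_\delta(x)-Z_\delta(x')$ satisfies $\int Z\varphi\,d\nu=0$ for all $\varphi\in C^1(\mathcal F)$. Applying this to $\varphi\circ e^{tZ}$ shows that $e^{tZ}$ preserves $\nu$. Thus $\dot\Gamma(\theta,\delta)$ is amenable by (F1), and $\delta=0$.

If the lemma fails, there are $\theta_j\in\Theta_0$, $\theta_j'\neq\theta_j$ and $\nu_j$ with $\|S(\theta_j';\theta_j,\nu_j)\|/\|\theta_j'-\theta_j\|\to0$. Along a subsequence they converge to $\theta$, $\theta'$ and $\nu$, and the direction of $\theta_j'-\theta_j$ converges to a unit vector $\delta$. If $\theta'\neq\theta$, then $S(\theta';\theta,\nu)=0$. If $\theta'=\theta$, expression (7) vanishes, by continuity of the derivative. Both cases have been excluded. ∎

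Since $\|S_n(\hat\theta)\|\leq\|S_n(\theta)\|\leq\Delta_n$, lemma 2 gives $\kappa\|\hat\theta-\theta\|\leq2\Delta_n$. For $\theta'\in\mathcal C_n$, it gives

$$\kappa\|\theta'-\theta\|\leq\Delta_n+\{1+\sqrt{\log(1/\alpha)}\}/\sqrt n.$$

Part (b) now follows from lemma 1. ∎

### A.2. Proof of theorem 4

Put $z_i=c(x_i,\theta')^{-1}\cdot y_i$. Then $z_i=\varepsilon_i$ under $\theta'$, and $z_i=h(x_i)\cdot\varepsilon_i$ under $\theta$.

*Upper bound.* Replace each $z_i$, independently, by a uniform point of the unit ball around it. This randomization commutes with isometries, so it reduces the problem to errors that have a joint density. With respect to $(Q\times\mathrm{vol})^n$, the hypotheses then consist of the densities

$$p_0=g(z_1,\dots,z_n),\qquad p_1=f\{h(x_1)^{-1}z_1,\dots,h(x_n)^{-1}z_n\},$$

where $f$ and $g$ are densities on $\mathcal M^n$. Both families are convex and dominated. For such families, the minimax sum of error probabilities is $\sup\int\min(p_0,p_1)$, by Le Cam's theorem (Kraft, 1955). For $0<b<1$, Hölder's inequality gives

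$$\int\min(p_0,p_1)\leq\int p_1^bp_0^{1-b}=\langle T^{\otimes n}f^b,g^{1-b}\rangle\leq\rho_{1/b}^n.$$

The last step applies $T$ to one co-ordinate at a time. Hence $R_n\leq\rho^n$.

*Lower bounds.* Take independent errors with a strictly positive density $f$ on $\mathcal M$ under $\theta$, and $g$ under $\theta'$. Put

$$A(b;f,g)=\langle Tf^b,g^{1-b}\rangle,\qquad0\leq b\leq1.$$

Since $T$ is a positive operator, $\sup_{f,g}A=\rho_{1/b}$ for $0<b<1$. At the end points, $A=1$. The Hellinger bound on total variation gives $R_n\geq1-\{1-A(\frac12;f,g)^{2n}\}^{1/2}$. Taking the supremum proves the finite sample lower bound.

Chernoff's (1952) theorem for two simple hypotheses gives $\liminf R_n^{1/n}\geq\min_bA(b;f,g)$. The function $A$ is continuous and convex in $b\in[0,1]$, and it is concave in $(f,g)$. By the minimax theorem of Fan (1953),

$$\sup_{f,g}\min_bA=\min_b\sup_{f,g}A=\rho.$$

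This proves part (a).

*Amenability.* The operator $T$ is the restriction of $\tilde T=E\,\pi\{h(x)\}$ to the right $K$-invariant functions in $L^2(G)$. For $f\in L^2(G)$, put $\bar f(g)=\{\int_K|f(gk)|^2dk\}^{1/2}$. This function has the same norm as $f$, and $|\langle\tilde Tf_1,f_2\rangle|\leq\langle T\bar f_1,\bar f_2\rangle$ by the Cauchy–Schwarz inequality. Therefore

$$\rho_2=\|\tilde T\|.\tag{8}$$

Now $\tilde T^*\tilde T=E\,\pi\{h(x')^{-1}h(x)\}$, with $x$ and $x'$ independent. The law of $h(x')^{-1}h(x)$ is symmetric, and its support generates $\Gamma(\theta,\theta')$. By (F2), $\rho_2=1$ exactly when this group is amenable. Part (b) follows from part (a) and $\rho\leq\rho_2$. All the lower bounds used only independent errors with a common density. ∎

### A.3. Proof of theorem 2

Fix $x_0\in\mathcal X$. Let $h_s=h_{\theta,\theta+s\delta}$ and $u_s(x)=h_s(x_0)^{-1}h_s(x)$. The curve $s\mapsto u_s(x)$ starts at the identity with velocity $-Z(x)$, where $Z(x)=Z_\delta(x)-Z_\delta(x_0)$. For a real $f\in C_c^\infty(G)$ of norm 1, equation (8) gives $\rho_2\geq E\langle\pi\{u_s(x)\}f,f\rangle$. Consequently,

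$$1-\rho_2\leq\tfrac12E\|\pi\{u_s(x)\}f-f\|^2=\tfrac12s^2E\|d\pi\{Z(x)\}f\|^2+o(s^2).\tag{9}$$

Thus $1-\rho_2=O(s^2)$, and part (a) follows from theorem 4.

For part (b), if $\Gamma(\theta,\theta')$ is amenable for some $\theta'\neq\theta$, take $\theta_n=\theta'$. Otherwise $\Gamma=\dot\Gamma(\theta,\delta)$ is amenable for some $\delta\neq0$. Take $f_j$ as in (F3). By taking absolute values and approximating, we may assume that they are real and in $C_c^\infty(G)$.

Fix a smooth, compactly supported probability density $w$ with respect to left Haar measure on $\Gamma$, and put $\tilde f_j=\int_\Gamma w(g)\pi(g)f_j\,dg$. Then $\tilde f_j\in C_c^\infty(G)$ and $\|\tilde f_j\|\to1$. For $Z$ in the Lie algebra of $\Gamma$, the function $w_Z(g)=\partial_tw(e^{-tZ}g)|_{t=0}$ has integral 0. Hence

$$d\pi(Z)\tilde f_j=\int_\Gamma w_Z(g)\{\pi(g)f_j-f_j\}\,dg\to0,$$

uniformly for bounded $Z$. The coefficient of $s^2$ in inequality (9) can therefore be made arbitrarily small, so $1-\rho_2=o(s^2)$.

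Choose $s_n\to0$ such that $\sqrt n\,s_n\to\infty$ and, at $s=s_n$, $n(1-\rho_2)\to0$. Theorem 4 gives $R_n(\theta,\theta+s_n\delta)\to1$. ∎

### A.4. Algebraic lemmas

In this subsection, $\mathcal M$ is irreducible and of non-compact type. We use the standard structure theory in Knapp (2002), chapters VI and VII.

Realize $G$, up to a centre contained in $\{\pm I\}$, as a group of matrices that acts irreducibly on a Euclidean space $\mathcal E$, with $\mathfrak k$ skew symmetric and $\mathfrak p$ symmetric. The adjoint representation always provides such a realization. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with the trace inner product. Let $W$ be the Weyl group and $\mathfrak m$ the centralizer of $\mathfrak a$ in $\mathfrak k$. Write $\mathcal E=\bigoplus_\eta\mathcal E_\eta$ for the weight decomposition under $\mathfrak a$.

Let $\chi$ be the highest weight and put $O=W\chi$. Since $W$ acts irreducibly and non-trivially on $\mathfrak a$, the set $O$ spans $\mathfrak a^*$ and sums to 0. We shall use two consequences.

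(O1) If $H\in\mathfrak a$ and $\eta(H)$ is the same for all $\eta\in O$, then $H=0$.

(O2) For each root $\beta$, there is $\eta\in O$ with $\langle\eta,\beta\rangle<0$.

For (O2), take $\eta$ not orthogonal to $\beta$ and reflect it in $\beta$ if necessary.

Fix a non-zero $v_0\in\mathcal E_\chi$, and let $\mathcal L$ be the $G$-orbit of the line $[v_0]$. In the Iwasawa decomposition $G=K\exp(\mathfrak a)\mathcal N$, the last two factors fix this line. So $\mathcal L=K[v_0]$ is a compact manifold.

Every $V\in\mathfrak p$ equals $kHk^{-1}$ for some $k\in K$ and $H\in\mathfrak a$. Define

$$F(\lambda,V)=\prod_{\eta\in O}\{\lambda-\eta(H)\},$$

and let $F_*(\lambda,V)$ be the same product over all distinct weights. Both are polynomials on $R\times\mathfrak p$. This follows from Chevalley's theorem that $W$-invariant polynomials on $\mathfrak a$ extend to $K$-invariant polynomials on $\mathfrak p$ (Helgason (1984), chapter II).

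Call $V$ *separating* if $F_*(\cdot,V)$ has distinct roots. Its eigenspaces are then the spaces $k\mathcal E_\eta$, and we call those with $\eta\in O$ *extreme*. In this case no root $\beta$ vanishes at $H$. Otherwise the weight in (O2) and its reflection in $\beta$ would agree at $H$. The centralizer of $H$ in $\mathfrak g$ is therefore $\mathfrak m\oplus\mathfrak a$.

Call $B$ *non-degenerate* if $Bx$ is separating for some $x$ and $F(\lambda,Bx)$ is irreducible in $R[\lambda,x]$.

**Lemma 3.** If $d\geq2$, every $B$ outside the zero set of some non-zero polynomial is non-degenerate.

*Proof.* We first show that $F$ is irreducible over the complex numbers. Normalize its irreducible factors to be monic in $\lambda$. The connected group $K$ permutes these finitely many factors, so it fixes each of them. On $\mathfrak a$, a factor is then the product of $\lambda-\eta$ over a non-empty $W$-invariant subset of $O$. That subset is all of $O$, so there is only one factor.

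The homogeneous polynomial $F$ thus defines an irreducible complex projective hypersurface. As $F$ is monic in $\lambda$, dropping $\lambda$ gives a surjective morphism from this hypersurface to $P(\mathfrak p_{\mathbb C})$. By Bertini's theorem, the inverse image of a general line under a surjective morphism from an irreducible variety to projective space is irreducible (Lazarsfeld (2004), theorem 3.3.1). When $\dim\mathfrak p=2$, this is immediate.

Hence the curve $F(\lambda,x_1V_1+x_2V_2)=0$ is irreducible for $(V_1,V_2)$ in a non-empty Zariski open set. Shrink this set so that $F_*(\cdot,V_1)$ has non-zero discriminant. The polynomial that defines the curve then has no repeated factor, so it is irreducible.

Real pairs are Zariski dense, so the excluded real pairs lie in the zero set of a non-zero real polynomial. Finally, a factorization of $F(\lambda,Bx)$ into factors that are monic in $\lambda$ would persist on setting $x_3=\dots=x_d=0$. ∎

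**Lemma 4.** Let $B$ be non-degenerate and $[v]\in\mathcal L$. For almost every $x\in R^d$, the matrix $Bx$ is separating and $v$ has a non-zero component in each of its extreme eigenspaces.

*Proof.* The discriminant of $F_*(\cdot,Bx)$ is a non-zero polynomial in $x$. This proves the first assertion.

In the polynomial $\{F_*(\lambda,V)-F_*(z,V)\}/(\lambda-z)$, substitute the matrix $V$ for $z$. Then multiply by $v^{\mathrm T}$ on the left and $v$ on the right. The result is a polynomial $J(\lambda,V)$. If $V$ is separating and $v_\eta$ is the component of $v$ in $k\mathcal E_\eta$, then

$$J\{\eta(H),V\}=\|v_\eta\|^2\,\partial_\lambda F_*\{\eta(H),V\},$$

and the last factor is non-zero. It therefore suffices to show that the resultant in $\lambda$ of $F(\lambda,Bx)$ and $J(\lambda,Bx)$ is not identically zero.

If it were, irreducibility and Gauss's lemma would imply that $F(\lambda,Bx)$ divides $J(\lambda,Bx)$. At a separating $Bx$, all the extreme components of $v$ would then vanish. However, the Bruhat decomposition gives $k^{-1}v=uv_1$, where $u\in\mathcal N$ and $0\neq v_1\in\mathcal E_\eta$ for some $\eta\in O$. The vector $uv_1-v_1$ involves only weights higher than $\eta$. Thus $v_\eta\neq0$, which is a contradiction. ∎

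**Lemma 5.** Let $B$ be non-degenerate.

(a) No non-zero element of $\mathfrak p$ commutes with every $Bx$.

(b) Let $\nu$ be a probability measure on $\mathcal L$, and let $\mathfrak h$ be the Lie algebra of its stabilizer. For almost every $x$, the matrix $V=Bx$ has the following property: if $Z\in\mathfrak g$ and $e^{-tV}Ze^{tV}\in\mathfrak h$ for all $t$, then $Z\in\mathfrak k$ and $[V,Z]=0$.

*Proof.* For part (a), let $H\in\mathfrak p$ commute with every $Bx$. Since $H$ is conjugate under $K$ to an element of $\mathfrak a$, it has an eigenline $[v]\in\mathcal L$. Choose $x$ for this line by lemma 4, and conjugate so that $Bx\in\mathfrak a$. Then $H\in\mathfrak a$. All the extreme components of the eigenvector $v$ are non-zero, so (O1) gives $H=0$.

For part (b), use lemma 4 and Fubini's theorem. For almost every $x$, the matrix $V$ is separating and $\nu$-almost every line has all its extreme components non-zero. Fix such an $x$ and conjugate so that $V\in\mathfrak a$. The elements $Z$ in the statement form a subspace of $\mathfrak h$ that is invariant under the diagonalizable map $\mathrm{ad}\,V$. It therefore suffices to treat eigenvectors, $[V,Z]=bZ$.

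Suppose that $b\neq0$. Then $Z$ is nilpotent, and $e^{tZ}[v]$ converges as $t\to\infty$ to a line in $\ker Z$. Since $e^Z$ preserves $\nu$, Poincaré recurrence gives $Zv=0$ for $\nu$-almost every $[v]$. Fix such a $v$ with all its extreme components non-zero.

The map $Z$ sends distinct eigenspaces of $V$ into distinct eigenspaces, so $Zv_\eta=0$ for each $\eta$. Decompose $Z=\sum_\beta Z_\beta$ into root spaces. For fixed $\eta$, the vectors $Z_\beta v_\eta$ have distinct weights, so each is zero. The matrix $[Z_\beta,Z_\beta^{\mathrm T}]$ lies in $\mathfrak a$, and its inner product with $H\in\mathfrak a$ is $\beta(H)\|Z_\beta\|^2$. Hence

$$0\leq\|Z_\beta^{\mathrm T}v_\eta\|^2=v_\eta^{\mathrm T}[Z_\beta,Z_\beta^{\mathrm T}]v_\eta=\langle\eta,\beta\rangle\,\|Z_\beta\|^2\,\|v_\eta\|^2.$$

Choosing $\eta$ by (O2) gives $Z_\beta=0$. Thus $Z=0$.

Suppose that $b=0$. Then $Z=Z_0+H$, with $Z_0\in\mathfrak m$ and $H\in\mathfrak a$, and $e^{tZ}$ multiplies $\|v_\eta\|$ by $e^{t\eta(H)}$. For $\eta,\eta'\in O$, the ratio $\|v_\eta\|/\|v_{\eta'}\|$ is finite and positive $\nu$-almost surely. Its law is invariant under multiplication by $e^{t(\eta-\eta')(H)}$, which forces $\eta(H)=\eta'(H)$. By (O1), $H=0$, so $Z\in\mathfrak m$. ∎

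### A.5. Proof of theorem 3

*Part (a).* We show that $\theta$ is rigid if the component of $B$ in each irreducible factor of $\mathcal M$ is non-degenerate. Lemma 3 then gives the result. An amenable subgroup of $G$ preserves a probability measure on the space $\mathcal L$ of each factor, so we may argue in one factor at a time.

Suppose that $\Gamma(\theta,\theta')$ preserves $\nu_1$ on $\mathcal L$, where $\theta'=(U',B')$. Let $\varphi$ be a polynomial in the orthogonal projector onto a line. The function $x\mapsto\int\varphi\{h(x)\ell\}\,d\nu_1(\ell)$ is real analytic and is constant on $\mathcal X$. It is therefore constant on $R^d$. As $h(0)$ is the identity, $h(x)\nu_1=\nu_1$ for every $x\in R^d$.

Put $\nu=e^{-U}\nu_1$, and let $\mathfrak h$ be the Lie algebra of its stabilizer. Write

$$L=e^{-U}e^{U'},\qquad V=Bx,\qquad V'=L(B'x)L^{-1}.$$

Then $e^{-U}h(tx)e^U=e^{-tV'}e^{tV}$ preserves $\nu$ for all $t$. Its left logarithmic derivative, $e^{-tV}(V-V')e^{tV}$, lies in $\mathfrak h$. By lemma 5, part (b), for almost every $x$ the matrix $V-V'$ is skew symmetric and commutes with $V$. So $V'$ is normal. It is also similar to a symmetric matrix, so its eigenvalues are real and it is symmetric. Thus $V'=V$, and by linearity this holds for every $x$.

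It follows that $L^{-1}(Bx)L$ is symmetric for every $x$. Equivalently, $Bx$ commutes with $LL^{\mathrm T}=e^{-U}e^{2U'}e^{-U}$. The logarithm of this matrix lies in $\mathfrak p$, so it is zero by lemma 5, part (a). Hence $U'=U$ and then $B'=B$.

Now suppose that $\dot\Gamma(\theta,\delta)$ preserves $\nu_1$, where $\delta=(\dot U,\dot B)$, and define $\nu$ and $\mathfrak h$ as before. The analytic function $x\mapsto\int Z_\delta(x)\varphi\,d\nu_1$ is constant on $\mathcal X$, and hence on $R^d$. It is zero, because $Z_\delta(0)=0$. As in lemma 2, the flow of each $Z_\delta(x)$ preserves $\nu_1$.

Put $Y=e^{-U}\partial_\delta e^U=Y_{\mathfrak k}+Y_{\mathfrak p}$ and $D=[Y,V]+\dot Bx$. The formula for the derivative of the matrix exponential gives

$$e^{-U}Z_\delta(tx)e^U=\int_0^te^{-sV}De^{sV}\,ds\in\mathfrak h.$$

Differentiate in $t$ and apply lemma 5, part (b). For almost every $x$, we obtain $D\in\mathfrak k$ and $[V,D]=0$. The $\mathfrak k$-component of $D$ is $[Y_{\mathfrak p},V]$. So $D$ lies in both the range and the kernel of $\mathrm{ad}\,V$, and $D=[Y_{\mathfrak p},V]=0$.

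Lemma 5, part (a), now gives $Y_{\mathfrak p}=0$, which says that $q=e^U\cdot p$ has zero velocity. Since $U\mapsto e^U\cdot p$ is a diffeomorphism, $\dot U=0$. Thus $Y=0$ and $\dot Bx=D=0$, so $\delta=0$. This proves rigidity.

*Part (c).* If $\mathcal M_+$ is not a point, obtain $\theta'$ by a small change in the $\mathcal M_+$-component of $V_1$. Then $\Gamma(\theta,\theta')\subset G_+$.

If $B$ has rank at most 1, as it does when $d=1$, write $Bx=l(x)V$ with $V\neq0$ and $l$ linear. Obtain $\theta'$ by a small change in $l$. Then $\Gamma(\theta,\theta')$ is abelian. In both cases the group is amenable, and theorem 4 applies.

*Part (b).* For $H^m$, use the standard representation of the identity component of $\mathrm{SO}(m,1)$. Every $V\neq0$ is separating and, with the usual scaling, $F(\lambda,Bx)=\lambda^2-\|Bx\|^2$. This polynomial is irreducible when $B$ has rank at least 2. The converse was shown in the proof of part (c).

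For $\mathcal P_N$, use the standard representation of $\mathrm{SL}(N,R)$. Then $F(\lambda,V)=F_*(\lambda,V)=\det(\lambda I-V)$. If $F(\lambda,Bx)$ is irreducible, its discriminant in $\lambda$ is not identically zero, so some $Bx$ is separating. Thus $B$ is non-degenerate. ∎

### A.6. Proof of theorem 5

The level follows from theorem 1, part (a). If the $V_j$ commute, the relevant group is abelian, so part (b) follows from theorem 4.

For part (a), consider the submodel $c(x,s)=e^Ue^{sBx}e^{-U}$, with $s\in[-1,1]$. We claim that $s=0$ is rigid in this submodel.

Otherwise, one of the groups in definition 1 preserves a probability measure on $\mathcal F$. Analytic continuation, as in Section A.5, shows that $e^Ue^{Bx}e^{-U}$ preserves this measure for every $x\in R^d$. By (F1), the Lie algebra $\mathfrak l$ generated by the $V_j$ then lies in the Lie algebra of an amenable group. It is closed under transposition, so it is reductive, and its semisimple part must be compact. Hence $\mathrm{ad}\,V_j$ has purely imaginary eigenvalues on $\mathfrak l$. This map is also symmetric, so it vanishes on $\mathfrak l$. The $V_j$ would then commute, contrary to the assumption. This proves the claim.

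In the submodel, $h_{s,0}=h_{0,-s}$. Lemma 2 with $\Theta_0=\{0\}$ therefore gives

$$\|S(0;s,\nu)\|=\|S(-s;0,\nu)\|\geq\kappa|s|$$

for every $\nu$. Under the alternative, the statistic in expression (5) is at least $\kappa\sqrt n\,s_n-\sqrt n\,\Delta_n$. By lemma 1, this tends to infinity in probability, uniformly over error laws. ∎
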